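# Cover and partition inequalities for big-bucket lot-sizing: A short proof for the zero setup case

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main polyhedral results of Doostmohammadi and Akartunalı (2018) on big-bucket lot-sizing with zero setup times. Their four families of cover and partition inequalities for a single-period relaxation are treated as one inequality. Its validity follows from one comparison of cardinalities, and its facet property from three types of setup pattern. For inequalities that have positive cover excess and contain an inventory variable, we obtain necessary and sufficient facet conditions. These show that the published conditions need two nondegeneracy assumptions, both automatic when demands are positive and at most the production bounds. The validity of all the two-period extensions then follows by dividing each item's inventory between the two periods.

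## 1. Introduction

In big-bucket lot-sizing, several items compete for the capacity of a machine in each period, and an item must be set up before it is produced. Cutting planes for this problem are often derived from relaxations with one or two periods. For zero setup times, Doostmohammadi and Akartunalı (2018), cited below as [DA], studied a two-period set $X^{2PL}$ and its single-period relaxation $PIR_1$. Their main result has two parts. Four families of inequalities are valid for $PIR_1$ and, under stated conditions, define facets (Propositions 7–12). These families also extend to valid inequalities for $X^{2PL}$ (Corollaries 1–4 and Propositions 13–17).

This paper contributes (i) one elementary proof of validity and of the facet property for all four families, (ii) a converse showing that our facet conditions are exact when the excess is positive and an inventory variable is present, and (iii) a derivation of all the two-period extensions from the identity $a^++b^+=\max\{0,a,b,a+b\}$, where $a^+=\max\{a,0\}$. The facet statements of [DA] fail as printed in two degenerate situations, which we identify in Section 3. We prove them in every other case.

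### 1.1. Literature review

The inequalities descend from the flow cover and extended flow cover inequalities of Padberg, Van Roy, and Wolsey (1985). Wolsey (1989) derived flow covers by viewing the maximum flow as a function of the set of open arcs. We adopt this viewpoint, which Atamtürk, Tezel, and Küçükyavuz (2017) also used for paths. Related sets were studied by Atamtürk, Nemhauser, and Savelsbergh (2001), with additive variable upper bounds, and by Miller, Nemhauser, and Savelsbergh (2003), with inventory and setup times. The set $X^{2PL}$ is due to Akartunalı, Fragkos, Miller, and Wu (2016).

Our tools are classical. Treating $x^i-s^i$ as a flow is the idea of [DA]. The two-case count in Proposition 1 is the usual validity argument for flow covers. The facet criterion, and the practice of dropping or exchanging one item of a cover, are standard (see Nemhauser & Wolsey, 1988). Sums of positive parts, as in Section 4, are familiar from the separation of the $(\ell,S)$ inequalities of Barany, Van Roy, and Wolsey (1984).

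The simplification concerns the facet proofs and the two-period proofs. In [DA], Propositions 8, 10, 12, 14 and 17 have five proofs, which the authors placed in an online supplement because of their length. (Our comparison rests on the published article; we have not consulted the supplement.) Here the first three are replaced by one three-step argument, and the last two by one identity. The point of the facet argument is that exchanging a largest item for an extension item gives another cover on which the same inequality is tight. All production coefficients are therefore determined at once, and the extended families need no separate treatment. We need no list of affinely independent tight points, no lifting function, and no facet theorem for flow covers.

Section 2 defines the two sets. Section 3 analyzes $PIR_1$, Section 4 returns to $X^{2PL}$, and Section 5 concludes.

## 2. The two-period relaxation

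Let $I$ be a finite set of items. The variables $x^i_t$, $y^i_t$ and $s^i$ represent production, setup and final inventory. The data are capacities $\tilde C_t>0$, production bounds $\tilde M^i_t>0$ and cumulative demands $\tilde d^i_t\ge0$. With zero setup times and unit processing times, $X^{2PL}$ consists of the points with $x,s\ge0$ and $y$ binary such that, for $i\in I$ and $t=1,2$,

$$x^i_t\le \tilde M^i_ty^i_t, \tag{1}$$

$$x^i_t\le \tilde d^i_ty^i_t+s^i, \tag{2}$$

$$x^i_1+x^i_2\le \tilde d^i_1y^i_1+\tilde d^i_2y^i_2+s^i, \tag{3}$$

$$x^i_1+x^i_2\le \tilde d^i_1+s^i, \tag{4}$$

$$\sum_{i\in I}x^i_t\le \tilde C_t. \tag{5}$$

Keeping (1), (2) and (5) for one period, and suppressing the period index and the tildes, gives

$$PIR_1=\Big\{(x,y,s)\in\mathbb R^I_+\times\{0,1\}^I\times\mathbb R^I_+ :\ x^i\le M^iy^i,\ \ x^i\le d^iy^i+s^i\ \ (i\in I),\ \ \sum_{i\in I}x^i\le C\Big\}.$$

This set is full-dimensional. Indeed, it contains the origin, and any single item can be given the values $(x^i,y^i,s^i)=(0,0,1)$, $(0,1,0)$ or $(\varepsilon,1,\varepsilon)$ for small $\varepsilon>0$.

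A point of $PIR_1$ is *tight* for a valid inequality if it satisfies it with equality. By full-dimensionality, a nonzero valid inequality that has a tight point defines a facet of $\mathrm{conv}(PIR_1)$ exactly when every linear function that is constant on the tight points is a multiple of the linear part of the inequality.

## 3. Polyhedral analysis of the single-period relaxation

We begin with notation that covers all four families. For a vector $v$ and a set of items $J$, write $v(J)=\sum_{i\in J}v^i$. We abbreviate the removal and addition of one item by $J-j$ and $J+k$.

**Definition 1.** Let $S,T',K\subseteq I$ be pairwise disjoint, and put $N=S\cup T'$ and $U=N\cup K$.

- The *size* of an item is $p^i=d^i$ for $i\in S$, and $p^i=M^i$ for $i\in T'\cup K$.
- The *excess* is $\xi=p(N)-C$. We require $\xi\ge0$.
- An item $i\in N$ is *large* if $p^i>\xi$. We put $\bar p=\max_{i\in N}p^i$.
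- For each $k\in K$, we fix a number $q^k\ge\max\{M^k,\bar p,\xi\}$.

The inequality to be studied is

$$x(U)-s(S)\ \le\ C-\sum_{i\in N}(p^i-\xi)^+(1-y^i)+\sum_{k\in K}(q^k-\xi)\,y^k. \tag{6}$$

The families of [DA] are the following special cases. In the two extended families, [DA] assume $\bar p\ge\xi$. When $T'=\emptyset$, they write $\lambda$ and $\bar d$ for $\xi$ and $\bar p$.

| Family | Choice in (6) | Propositions in [DA] |
|---|---|---|
| Cover | $T'=K=\emptyset$ | 7, 8 |
| Item-extended cover | $T'=\emptyset$, $\ q^k=\max\{d^k,\bar p\}$, assumed $\ge M^k$ | 7, 8 |
| Partition | $K=\emptyset$ | 9, 10 |
| Item-extended partition | $q^k=\max\{M^k,\bar p\}$ | 11, 12 |

Call item $i$ *open* if $y^i=1$ and *closed* otherwise. At a given point, let $J$ be the set of open items of $U$. Denote the left side of (6) by $z$. The right side depends only on $J$, and we denote it by $g(J)$.

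**Proposition 1.** *Inequality (6) is valid for $PIR_1$.*

**Proof.** The constraints of $PIR_1$ give $z\le C$ and $z\le p(J)$. Let $A$ be the set of closed large items and $B$ the set of open items of $K$, so that

$$g(J)=C-\sum_{i\in A}(p^i-\xi)+\sum_{k\in B}(q^k-\xi). \tag{7}$$

If $|A|\le|B|$, then $g(J)\ge C$, because each term of the second sum is nonnegative and at least as large as each term of the first. If $|A|>|B|$, then

$$g(J)\ \ge\ C+\xi-p(A)+q(B)\ =\ p(N\setminus A)+q(B)\ \ge\ p(J). \qquad\square$$

The main result is the following.

**Proposition 2.** *Let $S\ne\emptyset$ and $\xi>0$. Then (6) defines a facet of $\mathrm{conv}(PIR_1)$ if and only if*

- **(a)** *$0<d^i<M^i$ for every $i\in S$;*
- **(b)** *for every $i\in S$ there is a large item other than $i$;*
- **(c)** *$q^k=\bar p$ and $M^k>\bar p-\xi$ for every $k\in K$.*

**Proof of sufficiency.** By (a), all sizes are positive. Choose $m\in N$ with $p^m=\bar p$. By (b), $m$ is large and $|N|\ge2$.

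For $J\subseteq U$, a *$J$-plan* is a point at which exactly the items of $J$ are open, only they are produced, and

$$0\le x^i\le p^i\ \ (i\in J),\qquad x(J)=\min\{C,p(J)\},\qquad s^i=0\ \ (i\in S),\qquad s^i=C\ \ (i\notin S).$$

Such points exist, belong to $PIR_1$, and have $z=\min\{C,p(J)\}$. We use three types of set $J$. The second row below relies on (c).

| $J$ | $p(J)$ | $g(J)$ |
|---|---|---|
| $N$ | $C+\xi>C$ | $C$ |
| $N-m+k\quad(k\in K)$ | $C+\xi-\bar p+M^k>C$ | $C$ |
| $N-j\quad(j\in N)$ | $C-(p^j-\xi)$ | $C-(p^j-\xi)^+$ |

In each row $g(J)=\min\{C,p(J)\}$, so all these plans are tight.

Let $h=\sum_{i\in I}(\alpha^ix^i+\beta^iy^i+\gamma^is^i)$ be constant on the tight points. For $i\notin S$, increasing $s^i$ preserves tightness, so $\gamma^i=0$.

*Step 1: move production.* For $J$ in the first two rows, the plan with $x^i=Cp^i/p(J)$ has $0<x^i<p^i$ throughout $J$. Moving a small amount between any two items of $J$ gives another $J$-plan, so $\alpha$ is constant on $J$. These sets $J$ cover $U$ and share the nonempty set $N-m$. Hence $\alpha$ is constant on $U$. After subtracting from $h$ a multiple of the linear part of (6), we may assume that $\alpha=0$ on $U$. We still have $\gamma=0$ outside $S$, and it remains to show that $h=0$.

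*Step 2: compare the rows.* The value of $h$ at a $J$-plan is now $\beta(J)$. Therefore

$$\beta(N)=\beta(N-j)=\beta(N-m+k)\qquad(j\in N,\ k\in K).$$

This gives $\beta=0$ on $N$, and then on $K$.

*Step 3: use idle capacity.* Let $i\in S$ or $i\notin U$. Choose a large item $j\ne i$, by (b) in the first case and as $j=m$ in the second. An $(N-j)$-plan leaves $p^j-\xi>0$ units of capacity idle.

- If $i\in S$, then $i$ is open and $x^i\le d^i<M^i$. Raising $x^i$ and $s^i$ by the same small amount gives a tight point. Hence $\gamma^i=-\alpha^i=0$.
- If $i\notin U$, opening $i$ gives a tight point, and so does then raising $x^i$ slightly. Hence $\beta^i=\alpha^i=0$.

Thus $h=0$. $\square$

The converse is not needed to recover the results of [DA]. It shows that no hypothesis can be weakened.

**Proof of necessity.** Suppose that (6) defines a facet. Every linear equation satisfied by all tight points is then a multiple of (6) taken with equality. Since $S\ne\emptyset$, neither $s^i=0$ for $i\in S$ nor $x^k=M^ky^k$ for $k\in K$ is such a multiple.

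Let $i\in S$. Every tight point has $s^i=(x^i-d^iy^i)^+$, since otherwise lowering $s^i$ would give a feasible point violating (6). Take a tight point with $s^i>0$. Then $i$ is open and $d^i<x^i\le M^i$. Moreover $g(J)=z\le C-s^i<C$, so by (7) some large item $j$ is closed. As $j\ne i$, this proves (b). If $d^i$ were zero, all tight points would satisfy $s^i=x^i$. This equation omits $x^j$, so it is not a multiple of (6). This proves (a).

Let $k\in K$, and take a tight point with $x^k\ne M^ky^k$, that is, with $k$ open and $x^k<M^k$. Then $g(J)=z<p(J)$, so the proof of Proposition 1 shows that $|A|\le|B|$. By (7) and $\bar p>\xi$,

$$0\ \ge\ g(J)-C\ \ge\ \sum_{l\in B}(q^l-\bar p)\ \ge\ q^k-\bar p\ \ge\ 0 .$$

Hence $q^k=\bar p$. Setting $x^k=y^k=0$ preserves feasibility, lowers the left side of (6) by $x^k$, and lowers the right side by $\bar p-\xi$. Validity gives $\bar p-\xi\le x^k<M^k$, which proves (c). $\square$

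We now read off Propositions 8, 10 and 12 of [DA].

**Corollary 1.** *Let $S\ne\emptyset$, $\xi>0$, and $0<d^i<M^i$ for all $i\in S$. The following inequalities define facets of $\mathrm{conv}(PIR_1)$:*

1. *the cover inequality, if $S$ contains two large items;*
2. *the item-extended cover inequality, if $S$ contains two large items, and $d^k\le\bar p$ and $M^k>\bar p-\xi$ for all $k\in K$;*
3. *the partition inequality, if $T'$ contains a large item;*
4. *the item-extended partition inequality, if $T'$ contains a large item, and $\bar p-\xi<M^k\le\bar p$ for all $k\in K$.*

**Proof.** Condition (a) is assumed. Two large items in $S$, or one in $T'$, give (b). In parts 2 and 4, the conditions on $K$ give (c). $\square$

The corollary differs from the printed statements in two places. First, [DA] do not state the requirement $d^i>0$ for $i\in S$. Second, in part 2 they require $d^k>\bar p-\xi$ where we require $M^k>\bar p-\xi$. If $0<d^i\le M^i$ for all items, their hypotheses imply ours. For general data, Proposition 2 shows that the inequality is never a facet when one of our two requirements fails. The corollary therefore contains every instance in which the printed statements are true.

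**Example.** Let $I=\{1,2,3\}$, $C=10$, $d=(6,6,5)$ and $M=(8,8,3)$. The cover $S=\{1,2\}$ has $\xi=2$ and $\bar p=6$, and it gives the facet

$$x^1+x^2-s^1-s^2\le 2+4y^1+4y^2 .$$

The set $K=\{3\}$ meets the printed conditions of [DA, Propositions 7 and 8], since $M^3\le6$ and $0<4<d^3\le6$. However, the extended inequality is the sum of the facet above and the valid inequality $x^3\le4y^3$, so it is not a facet.

If instead $d^3=0$, the cover $S=I$ meets the printed conditions. Its inequality is the sum of the same facet and the constraint $x^3\le s^3$, so again it is not a facet. $\square$

## 4. Valid inequalities in the two-period space

Apply Definition 1 to the data of period $t$, marking the resulting objects with the subscript $t$. Put

$$\Phi_t=\sum_{i\in U_t}x^i_t+\sum_{i\in N_t}(p^i_t-\xi_t)^+(1-y^i_t)-\sum_{k\in K_t}(q^k_t-\xi_t)\,y^k_t-\tilde C_t ,$$

so that (6) reads $\Phi_t\le s(S_t)$.

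**Proposition 3.** *Let $\{t,t'\}=\{1,2\}$. For any choice in Definition 1 for period $t$, and any $L\subseteq S_t$, the inequality*

$$\Phi_t+\sum_{i\in L}\big(x^i_{t'}-\tilde d^i_{t'}y^i_{t'}\big)\le s(S_t) \tag{8}$$

*is valid for $X^{2PL}$. For any such choices in both periods, so is*

$$\Phi_1+\Phi_2\le s(S_1\cup S_2). \tag{9}$$

**Proof.** Given a point of $X^{2PL}$, put $\sigma^i_r=(x^i_r-\tilde d^i_ry^i_r)^+$ for $r=1,2$. Since $a^++b^+=\max\{0,a,b,a+b\}$, constraints (2), (3) and $s\ge0$ give

$$\sigma^i_1+\sigma^i_2\le s^i .$$

The point $(x_r,y_r,\sigma_r)$ belongs to the set $PIR_1$ of period $r$, so Proposition 1 gives $\Phi_r\le\sigma_r(S_r)$. Hence the left side of (8) is at most $\sigma_t(S_t)+\sigma_{t'}(L)\le s(S_t)$. Likewise, the left side of (9) is at most $\sigma_1(S_1)+\sigma_2(S_2)\le s(S_1\cup S_2)$. $\square$

For the four families of Section 3, inequality (8) gives Corollaries 1–4 of [DA] when $L=\emptyset$, and their period-extended inequalities (Propositions 13–16) for general $L$. Inequality (9) with $K_1=K_2=\emptyset$ is their two-period partition inequality (Proposition 17).

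## 5. Conclusions

The four families of [DA] are instances of one inequality, and each facet condition has a concrete role in the proof. Condition (c) allows an extension item to replace a largest item of the cover. Condition (b) frees capacity while a given item of $S$ stays open. Condition (a) allows that item to produce both less and more than its demand. The two-period extensions need no further case analysis, because the inventory required by the two periods separately never exceeds the inventory they share. As in [DA], the facet results for these families concern $PIR_1$, and for $X^{2PL}$ only their validity is asserted.
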